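# Minimax estimation of the error distribution in linear regression with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the error distribution of a linear regression with $q$ covariates can be estimated in the supremum norm from $n$ observations. Suppose that the covariate is independent of the error and that its standardized low-dimensional projections have bounded densities. We construct, by exhaustive search, a coefficient estimator whose residuals reproduce the empirical distribution function of the true errors to order $(q\log n/n)^{3/4}$, apart from a shift that vanishes for centered covariates. Nothing is assumed about the error distribution. If its margins are continuous, the same bound holds for the empirical copula.

For centered Gaussian covariates and $q\le n/4$, the minimax rate over all error distributions is $n^{-1/2}+(q/n)^{3/4}$ up to logarithmic factors. For scalar errors with bounded variance and an $s$-Hölder density, this conclusion is unchanged when $s<1/2$, and the exact rate is $n^{-1/2}+\{q/(n\log n)\}^{(s+1)/2}$ when $s\ge1/2$. With discrete covariates the exponent $3/4$ can drop to $1/2$.

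*MSC 2020 subject classifications:* Primary 62G30, 62C20; secondary 62J05, 62H05.

*Keywords:* deconvolution, empirical copula, many covariates, minimax rate, residual empirical process.

## 1. Introduction

### 1.1. Background

Let a response $Y\in\mathbb R^p$ and a covariate $X\in\mathbb R^q$ satisfy
$$Y=B^\top X+E,\tag{1.1}$$
where $B$ is unknown and the error $E$, with distribution $F$, is independent of $X$. If $n$ copies of $E$ were observed, their empirical distribution function $F_n$ would estimate $F$ at the rate $n^{-1/2}$, uniformly over all $F$ [11]. Their empirical copula would do the same for the copula of any $F$ with continuous margins. In regression these *oracle* estimators are replaced by versions computed from residuals, and the classical root-$n$ guarantees then require a smooth $F$.

Zhao, Gijbels and Van Keilegom [22] base their efficient estimator of the Gaussian copula of $E$ on a refined guarantee of this kind. Let $q$ be fixed, let $\widehat B$ be $\sqrt n$-consistent, and let the marginal densities $f_k$ be bounded and Lipschitz. Their Proposition 3.1 gives, uniformly in $t$,
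$$\widehat F_{n,k}(t)=F_{n,k}(t)+f_k(t)(\widehat B_k-B_k)^\top\mathbb EX+O_p(n^{-3/4}\log^{1/2}n).\tag{1.2}$$
Here $\widehat F_{n,k}$ and $F_{n,k}$ are the $k$th marginal empirical distribution functions of the residuals and of the errors.

### 1.2. Research objective: the cost of not observing the errors

We ask whether an approximation like (1.2) needs any regularity of $F$, and how the best possible accuracy depends on $q$.

For continuous covariates in the sense of Assumption 3.1, no regularity is needed. With a suitable $\widehat B$, the residuals reproduce a shift of $F_n$ to order $(q\log n/n)^{3/4}$ for every $F$, including uniform, discrete and singular distributions (Theorem 3.2).

The exponent $3/4$ is also a limit on every method. For centered Gaussian covariates and $q\le n/4$ we obtain the following minimax rates (Corollary 4.3). The Hölder classes consist of scalar errors with bounded variance.

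| Error distributions | Minimax rate | Root-$n$ estimation |
|---|---|---|
| All distributions, or $s$-Hölder densities with $s<1/2$ | $n^{-1/2}+(q/n)^{3/4}$, up to logarithms | possible if $q\lesssim n^{1/3}/\log n$; impossible if $q\gg n^{1/3}\log n$ |
| $s$-Hölder densities with $s\ge1/2$ | $n^{-1/2}+\{q/(n\log n)\}^{(s+1)/2}$ | possible if and only if $q\lesssim n^{s/(s+1)}\log n$ |

The first row also holds for an unrestricted copula. Thus, up to logarithms, an arbitrary error distribution is no harder to estimate than one with a $1/2$-Hölder density. The reason is that a feature of $F$ rough enough to do more harm also helps to locate $B$.

### 1.3. Relation to existing studies

#### 1.3.1. Residual empirical processes

The theory for fixed $q$ is presented in [12]. Residual-based copula estimators are treated in [17, 18, 22] under regularity conditions on the margins and the copula.

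For growing $q$, Bickel and Freedman [2] obtained consistency in the Mallows metric when $q/n\to0$. Portnoy [19] and Mammen [15] showed, for smooth densities, that the empirical distribution function of M-estimation residuals has a bias of order $q/n$, which matters once $q$ reaches $\sqrt n$. Chen and Lockhart [6] obtained the classical limit for least squares residuals when $q^3\log^2q/n\to0$. They allow arbitrary designs, and require a finite variance and a density with bounded derivative. For $q$ proportional to $n$, El Karoui and Purdom [8] proposed to recover $F$ by Gaussian deconvolution.

These works analyze particular procedures, and we know of no earlier minimax lower bound in terms of $q$. Theorem 3.2 does not contain the results of [6, 22]: it removes their conditions on $F$, but it asks more of the design and uses a specific estimator.

#### 1.3.2. Origins of the techniques

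Our coefficient estimator is related to minimum distance from independence [4] and to the data-dependent test sets of Yatracos [21]. Hellinger-type comparisons are used to adapt to irregular distributions in [1], and square roots of interval counts are used for location estimation in [7]. The doubling argument in Section A.3 goes back to Hyers [10].

The estimator for smooth $F$ follows the idea of [8]. Deconvolution kernels and high-frequency alternatives are standard [9]. Lemma B.1 is in the spirit of spectral gap bounds for Kac's model [5], and Section B.3 uses the lattice smoothing phenomenon of [16].

### 1.4. Organization of the paper

Section 2 defines the estimators. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 lists what remains open. All proofs are in Sections A and B.

### 1.5. Notations

We use one symbol for a distribution and its distribution function. A *rectangle* is a product of $p$ intervals of any type, bounded or not. The standard normal density is $\phi$, and
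$$\varepsilon_n=(q\log n/n)^{1/2}.$$
The dimension $p$ is fixed. Constants in $\lesssim$ and $\asymp$ depend only on $p$ and on the quantities $\kappa,s,L$ introduced below.

## 2. Model setup and residual-based estimation

### 2.1. Formal model setup

We observe independent copies $(X_i,Y_i)$, $i\le n$, from (1.1), with $n\ge2$ and $q\ge1$. The matrix $B\in\mathbb R^{q\times p}$ is unrestricted.

For $p=1$ and $s>0$, let $\mathcal F_s$ consist of the distributions with variance at most $L$ and a density $f$ satisfying $\|f\|_{C^s}\le L$. This norm bounds the derivatives of order at most $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constant of $f^{(k)}$. We fix $L\ge1+\|\phi\|_{C^s}$. The case $s=1$ corresponds to the density assumption behind (1.2).

For a distribution function $H$ on $\mathbb R^p$ with marginal quantile functions $H_k^\leftarrow$, put
$$C_H(u)=H\{H_1^\leftarrow(u_1),\dots,H_p^\leftarrow(u_p)\},\qquad u\in(0,1)^p.$$
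If $F$ has continuous margins, $C_F$ is its copula and $C_n=C_{F_n}$ is the oracle empirical copula.

### 2.2. Estimation procedures

Throughout, $m=\lfloor n/2\rfloor$.

#### 2.2.1. An estimator for arbitrary errors

For a candidate $b\in\mathbb R^{q\times p}$, let $\widehat G_b$ be the empirical distribution of $Y_i-b^\top X_i$, $i\le m$. Given $\Delta\in\mathbb R^{q\times p}$ and a rectangle $J$, define an event and a forecast of its conditional probability by
$$H=\{(x,y):y-b^\top x\in J+\Delta^\top x\},\qquad \pi(x)=\widehat G_b(J+\Delta^\top x).$$
If $b=B$, the event $H$ should occur with frequency at least about $z$ where $\pi\ge z$, and at most about $z$ where $\pi\le z$.

We check this on the second half of the sample, whose empirical measure is denoted by $P_n'$. With $D_+=\{\pi\ge z\}$ and $D_-=\{\pi\le z\}$, let
$$T_n(b)=\sup_{\Delta,J,z}\max\Big\{\sqrt{zP_n'(D_+)}-\sqrt{P_n'(H\cap D_+)},\ \sqrt{P_n'(H\cap D_-)}-\sqrt{zP_n'(D_-)}\Big\},$$
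where $z$ ranges over $\{0,1/m,\dots,1\}$. The criterion takes finitely many values and is semialgebraic in $b$ and the data. It therefore has a measurable minimizer $\widehat B$.

Let $\widehat F_n$ be the empirical distribution function of all $n$ residuals $Y_i-\widehat B^\top X_i$, and let $\widehat C_n=C_{\widehat F_n}$. No tuning parameter is involved.

#### 2.2.2. An estimator for smooth errors

Let $p=1$ and $q\le n/4$. Fit least squares with an intercept to the first $m$ observations. Let $\widetilde B$ be the slope and RSS the residual sum of squares, and put
$$\widehat\sigma^2=q\,\mathrm{RSS}/(m-q)^2.$$
Let $G_n$ be the empirical distribution function of $Y_i-\widetilde B^\top X_i$, $i>m$.

If $q\le n^{1/3}$, set $\widetilde F_n=G_n$. Otherwise set $\widetilde F_n=k*G_n$, where $k$ has Fourier transform
$$\psi(\xi/\widehat\omega)\exp(\widehat\sigma^2\xi^2/2),\qquad \widehat\omega=\frac{(\gamma\log n)^{1/2}}{\widehat\sigma},\qquad \gamma=\frac1{4s+8}.$$
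Here $\psi$ is a fixed smooth even function that is supported in $[-1,1]$ and equals one near zero.

## 3. Accuracy of the residual-based estimators

**Assumption 3.1.** *The covariate has mean $\mu$ and nonsingular covariance $\Sigma$. For every $r\le p$ and every $q\times r$ matrix $Q$ with $Q^\top\Sigma Q=I_r$, the vector $Q^\top(X-\mu)$ has a density bounded by $\kappa$.*

Every log-concave density satisfies this assumption with $\kappa$ depending only on $p$ [14]. So does every invertible affine image of a vector with independent, unit-variance coordinates whose densities are bounded by $K$, with $\kappa$ depending only on $p$ and $K$ [20].

### 3.1. Results on the coefficient estimator

An arbitrary $F$ has no natural scale. We therefore measure a shift $v\in\mathbb R^p$ by
$$d_F(v)=\sup_J\big|\sqrt{F(J+v)}-\sqrt{F(J)}\big|,$$
where the supremum is over rectangles. This function is even, subadditive and at most one.

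Given the data, let the columns of $Q$ be a $\Sigma$-orthonormal basis of the column space of $B-\widehat B$, of dimension $r\le p$. Write $B-\widehat B=QA^\top$. For a new covariate $X$,
$$(B-\widehat B)^\top(X-\mu)=AV,\qquad V=Q^\top(X-\mu).\tag{3.1}$$
The vector $V$ has mean zero, identity covariance and a density bounded by $\kappa$.

**Proposition 3.1.** *Under Assumption 3.1, for every $B$ and $F$, with probability at least $1-1/n$,*
$$d_F(Aa)\lesssim\varepsilon_n(1+\|a\|)\quad\text{for all }a\in\mathbb R^r.$$

*Proof.* See Section A.2. ∎

For $p=1$, the standard deviation of the prediction error (3.1) is thus $O(\varepsilon_n)$ for standard normal errors and $O(\varepsilon_n^2)$ for uniform errors, once $\varepsilon_n$ is small. The same estimator achieves both.

### 3.2. Arbitrary error distributions

**Theorem 3.2.** *Under Assumption 3.1, for every $B$ and every distribution $F$ on $\mathbb R^p$, with probability at least $1-1/n$,*
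$$\sup_{t\in\mathbb R^p}\big|\widehat F_n(t)-F_n\{t+(\widehat B-B)^\top\mu\}\big|\lesssim\Big(\frac{q\log n}{n}\Big)^{3/4}.\tag{3.2}$$
*If $F$ has continuous margins, the same bound holds for $\|\widehat C_n-C_n\|_\infty$.*

*Proof.* See Section A.3. ∎

The shift in (3.2) replaces the linear term in (1.2), which has no meaning without a density. If $q=o(n^{1/3}/\log n)$, then $\sqrt n\|\widehat C_n-C_n\|_\infty\to0$ in probability, uniformly over all copulas and all continuous margins. If also $\mu=0$, the same holds for $\widehat F_n-F_n$ uniformly over all $F$. First-order limit theorems for the oracle processes then transfer to the residuals.

The exponent arises as follows. The prediction error moves a mass of order $\varepsilon_n$ across a given threshold in each direction. Its mean is zero, so only the imbalance between neighboring regions matters. Two masses of order $\varepsilon_n$ whose square roots differ by $O(\varepsilon_n)$ differ by $O(\varepsilon_n^{3/2})$.

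### 3.3. Smooth error distributions

**Theorem 3.3.** *Let $p=1$, $s\ge1/2$, $q\le n/4$ and $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular and unknown. Uniformly over $q$, $B$, $\Sigma$ and $F\in\mathcal F_s$,*
$$\|\widetilde F_n-F\|_\infty=O_p\Big(n^{-1/2}+\Big(\frac q{n\log n}\Big)^{(s+1)/2}\Big).$$

*Proof.* See Section A.4. ∎

For $s>1$, root-$n$ estimation therefore extends by a power of $n$ beyond the range $q\lesssim\sqrt n$ of [15, 19].

## 4. Minimax lower bounds

Fix the law of $X$. The *minimax rate* $r_n(\mathcal F)$ of a class $\mathcal F$ is the infimum of all $r$ for which some estimator $\bar F$ satisfies
$$\sup_B\sup_{F\in\mathcal F}\mathbb P(\|\bar F-F\|_\infty>r)\le1/5.$$
We write $r_n^{\rm all}$ for the class of all distributions on $\mathbb R^p$. We write $r_n^{\rm cop}$ for the analogous rate of estimating $C_F$ over all $F$ with continuous margins.

### 4.1. The information in the residuals

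Let $\|\cdot\|_\phi$ be the norm of $L^2(\phi)$. Let $U_\rho u(x)=\mathbb E\,u(\rho x+\sqrt{1-\rho^2}\,Z)$, with $Z\sim N(0,1)$, be the Gaussian noise operator.

**Proposition 4.1.** *Let $\mathbb X$ be an $n\times q$ matrix, $q<n$, with independent $N(0,\Sigma)$ rows and nonsingular $\Sigma$. Let $\Pi$ project onto the orthogonal complement of its columns. Let $|u|\le1$ and $\int u\phi=0$, and fix signs $\tau_i=\pm1$. Let $P_u$ be the law of $(\mathbb X,\Pi\mathbf e)$, where $\mathbf e$ is independent of $\mathbb X$ and has independent coordinates with densities $\phi(1+\tau_iu)$. Then, with $\rho=e^{-q/(10n)}$,*
$$\chi^2(P_u\,\|\,P_0)\le\big(1+\|U_\rho u\|_\phi^2\big)^n-1+e^{-q/5}\big(1+\|u\|_\phi^2\big)^n.$$

*Proof.* See Section B.1. ∎

So a departure from normality can be reliably detected only if it survives Gaussian noise with variance of order $q/n$, or if its squared norm is at least of order $q/n$.

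### 4.2. Minimax rates

**Theorem 4.2.** *Let $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, let $q\le n/4$, and let $n$ exceed a constant.*

*(i) For $s>0$ and $\bar s=\max(s,1/2)$,*
$$r_n(\mathcal F_s)\gtrsim n^{-1/2}+\{q/(n\log n)\}^{(\bar s+1)/2}.$$

*(ii) The rate $r_n^{\rm all}$, and the rate $r_n^{\rm cop}$ if $p\ge2$, are $\gtrsim n^{-1/2}+\{q/(n\log n)\}^{3/4}$.*

*(iii) There are constants $c,K>0$ such that, if $q\ge K\log n$, every estimator $\bar F$ satisfies*
$$\sup_B\sup_{F\in\mathcal F_{1/2}}\mathbb P\big(\|\bar F-F_n\|_\infty\ge c\{q/(n\log n)\}^{3/4}\big)\ge1/5.$$

*Proof.* See Section B.2. ∎

Part (iii) shows that, for $q\ge K\log n$, the remainder in (3.2) is optimal up to logarithms even when it is smaller than $n^{-1/2}$. Combining the three theorems with the uniform root-$n$ consistency of $F_n$ and $C_n$ gives the table in Section 1.2.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $r_n$ be $r_n^{\rm all}$, or $r_n^{\rm cop}$ with $p\ge2$, or $r_n(\mathcal F_s)$ with $s<1/2$. Then*
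$$n^{-1/2}+\Big(\frac q{n\log n}\Big)^{3/4}\lesssim r_n\lesssim n^{-1/2}+\Big(\frac{q\log n}n\Big)^{3/4}.$$
*For $s\ge1/2$, we have $r_n(\mathcal F_s)\asymp n^{-1/2}+\{q/(n\log n)\}^{(s+1)/2}$.*

In particular, root-$n$ estimation over the Lipschitz class $\mathcal F_1$ is possible exactly when $q\lesssim\sqrt n\log n$. When $q\asymp n$, the logarithmic rates of Gaussian deconvolution are unavoidable.

### 4.3. Discrete covariates

Assumption 3.1 cannot simply be dropped.

**Proposition 4.4.** *Let $p=1$.*

*(i) If $X$ and $-X$ have the same law, then for every $B$ and $F$ we have $\|\widehat G_{\widehat B}-F\|_\infty\lesssim\varepsilon_n$ with probability at least $1-1/n$.*

*(ii) If $X$ is uniform on the $2q$ signed coordinate vectors, $q\le n/\log n$ and $n$ is large, then $r_n^{\rm all}\gtrsim\{q/(n\log n)\}^{1/2}$.*

*Proof.* See Section B.3. ∎

## 5. Conclusion

For centered Gaussian designs, not observing the errors costs $(q/n)^{3/4}$ in the supremum norm, up to logarithms. Smoothness improves this exponent only beyond half a derivative of the density.

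Three questions remain open. The bounds for arbitrary $F$ differ by a factor of at most $\log^{3/2}n$. Theorem 4.2 is proved for Gaussian designs, and not for each design that satisfies Assumption 3.1. Finally, we do not know whether the bound (3.2) can be attained in polynomial time when $q$ grows.

## A. Proofs for Section 3

Below, $P$ is the law of a new observation, with the data held fixed.

### A.1. A uniform deviation bound

We use the relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1] in the following form. Suppose a class $\mathcal D$ of sets has at most $S$ traces on any $2k$ points. Then, with probability at least $1-\delta$, the empirical measure $P_k$ of $k$ independent observations satisfies
$$\sup_{D\in\mathcal D}\big|\sqrt{P_k(D)}-\sqrt{P(D)}\big|\le2\sqrt{\{\log S+\log(8/\delta)\}/k}.\tag{A.1}$$
We apply this with $\delta=1/(3n)$ to three classes:

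1. Rectangles, for the errors $E_1,\dots,E_m$.
2. All sets $D_\pm$ and $H\cap D_\pm$, as $b,\Delta,J,z$ vary, for the second half of the sample given the first.
3. Both set differences of $\{e+\Delta^\top x\le t'\}$ and $\{e\le t\}$, as $\Delta,t,t'$ vary, for all $n$ pairs $(X_i,E_i)$.

In class 2, a trace on points $(x_l,y_l)$ is determined by $z$, the interval types of $J$, and the positions of the coordinates of
$$Y_i-b^\top X_i-\Delta^\top x_l\quad(i\le m)\qquad\text{and}\qquad y_l-b^\top x_l-\Delta^\top x_l$$
relative to the endpoints of $J$. These positions are the signs of $N\lesssim n^2$ affine functions of the $d=2pq+2p$ parameters. Such functions have at most $(2N+1)^d$ sign patterns, so $\log S\lesssim q\log n$. The same count covers classes 1 and 3.

Hence there is an event $\mathcal E_n$, of probability at least $1-1/n$, on which the left side of (A.1) is $\lesssim\varepsilon_n$ for all three classes. Sections A.2 and A.3 work on $\mathcal E_n$.

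### A.2. Proof of Proposition 3.1

*Step 1: the criterion is small at $B$.* For $b=B$ we have $P(H\mid X=x)=F(J+\Delta^\top x)$. By class 1, its square root is within $O(\varepsilon_n)$ of $\sqrt{\pi(x)}$. Integrating over $D_\pm$ gives
$$\sqrt{P(H\cap D_+)}\ge\sqrt{zP(D_+)}-O(\varepsilon_n),\qquad \sqrt{P(H\cap D_-)}\le\sqrt{zP(D_-)}+O(\varepsilon_n).$$
By class 2, we may replace $P$ by $P_n'$. Thus $T_n(\widehat B)\le T_n(B)\lesssim\varepsilon_n$.

*Step 2: the fitted forecasts are nearly constant.* Take $b=\widehat B$ and $\Delta=B-\widehat B$, and write $\widehat G=\widehat G_{\widehat B}$. Now $H=\{E\in J\}$, which is independent of $X$. Step 1 and class 2 give
$$\big(\sqrt z-\sqrt{F(J)}\big)\sqrt{P(D_+)}\lesssim\varepsilon_n,\qquad \big(\sqrt{F(J)}-\sqrt z\big)\sqrt{P(D_-)}\lesssim\varepsilon_n.$$
Let $\lambda>0$. In the first inequality take the smallest grid value $z$ with $\sqrt z\ge\sqrt{F(J)}+\lambda\varepsilon_n$, if there is one. Make the symmetric choice in the second. Since $\pi$ takes values in the grid, every rectangle $J$ satisfies
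$$P\Big(\Big|\sqrt{\widehat G(J+\Delta^\top X)}-\sqrt{F(J)}\Big|\ge\lambda\varepsilon_n\Big)\le K_0\lambda^{-2}\tag{A.2}$$
for a constant $K_0$. Assumption 3.1 has not been used so far.

*Step 3: a set of good shifts.* We may assume $r\ge1$. Let $g\le\kappa$ be the density of $V$. Then $h(a)=\int g(v)g(v+a)\,dv\le\kappa$ is the density of the difference of two independent copies of $V$. The measure $\min\{g(v),g(v+a)\}\,dv$ has total mass at least $h(a)/\kappa$.

Suppose that $h(a)/\kappa>2K_0\lambda^{-2}$. Then there is a $v$ such that $V=v+a$ is not exceptional in (A.2) for $J$, and $V=v$ is not exceptional for $J+Aa$. Both cases involve the same number $\widehat G(J+\Delta^\top\mu+Av+Aa)$. Hence $|\sqrt{F(J+Aa)}-\sqrt{F(J)}|\le2\lambda\varepsilon_n$. As $J$ was arbitrary, $d_F(Aa)\le2\lambda\varepsilon_n$.

By Chebyshev's inequality, $h$ gives mass at least $1/2$ to the centered ball $\mathcal B$ of radius $2\sqrt p$. The set
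$$\mathcal A=\{a\in\mathcal B:h(a)\ge1/(4\operatorname{vol}\mathcal B)\}$$
thus has $h$-mass at least $1/4$, and volume at least $1/(4\kappa)$. Taking $\lambda$ to be a large constant gives $d_F(Aa)\lesssim\varepsilon_n$ on $\mathcal A$.

*Step 4: all shifts.* Choose an integer $K$ such that $K/(4\kappa)$ exceeds the volume of the centered ball of radius $2\sqrt p+1$. For $\|a\|\le1$, the sets $\mathcal A+ja/K!$, $0\le j\le K$, lie in that ball, so two of them meet. Hence $ja/K!\in\mathcal A-\mathcal A$ for some $1\le j\le K$.

Since $K!/j$ is an integer, subadditivity gives $d_F(Aa)\le K!\,d_F(jAa/K!)\lesssim\varepsilon_n$. Subadditivity also extends this to the stated bound for $\|a\|>1$. ∎

### A.3. Proof of Theorem 3.2

We may assume that $\varepsilon_n\le1$ and $r\ge1$. Put $\eta=\varepsilon_n^{3/2}$.

*Step 1: second differences.* Coordinate half-spaces are rectangles. So for $v\in\mathbb R^p$ and $x\in\mathbb R$,
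$$F\{e:x<e_k\le x+|v_k|\}\le2d_F(v).\tag{A.3}$$
Changing one coordinate at a time, we can write $F(t+v)-F(t)=\sum_{k=1}^p\pm F(J_k)$, where each rectangle $J_k$ lies in a slab as in (A.3). Replacing $t$ by $t+v'$ translates each $J_k$ by $v'$, and
$$|F(J_k+v')-F(J_k)|\le d_F(v')\big\{2\sqrt{2d_F(v)}+d_F(v')\big\}.$$
Fix $t$ and let $u(a)=F(t+Aa)-F(t)$. Since $d_F^2\le d_F^{3/2}$, Proposition 3.1 yields
$$|u(a+a')-u(a)-u(a')|\lesssim\eta(1+\|a\|+\|a'\|)^{3/2}.\tag{A.4}$$

*Step 2: $u$ is nearly linear.* Let $\ell$ be the linear function that agrees with $u$ at the coordinate vectors. Then $u-\ell$ also satisfies (A.4). Let $w$ be its restriction to one coordinate axis, so that $w(0)=w(1)=0$. Put $M_i=\sup_{[0,2^i]}|w|$, which is finite.

For $0\le x\le1/2$, (A.4) gives $|w(x)|\le|w(2x)|/2+O(\eta)$. For $1/2<x\le1$, it gives $|w(x)|\le|w(1-x)|+O(\eta)$. Thus $M_0\le M_0/2+O(\eta)$, and so $M_0\lesssim\eta$.

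Next, $M_{i+1}\le2M_i+O(\eta2^{3i/2})$, which implies $M_i\lesssim\eta2^{3i/2}$. Applying (A.4) to the pair $x,-x$, and then to the sum over coordinates, we obtain
$$|u(a)-\ell(a)|\lesssim\eta(1+\|a\|)^{3/2}.$$
Since $\mathbb EV=0$ and $\mathbb E\|V\|^2\le p$, it follows that, uniformly in $t$,
$$|P(E+AV\le t)-F(t)|=|\mathbb E(u-\ell)(-V)|\lesssim\eta.\tag{A.5}$$

*Step 3: return to the sample.* By (A.3), the symmetric difference of $\{E+AV\le t\}$ and $\{E\le t\}$ has probability at most $2p\,\mathbb E\,d_F(AV)\lesssim\varepsilon_n$. Each of its two parts $D$ belongs to class 3. Therefore the empirical measure $P_n$ of the whole sample satisfies
$$|P_n(D)-P(D)|\lesssim\varepsilon_n\sqrt{P(D)}+\varepsilon_n^2\lesssim\eta.$$
Together with (A.5), this gives $\sup_t|P_n(E+AV\le t)-F_n(t)|\lesssim\eta$. The residual equals $E+AV-(\widehat B-B)^\top\mu$, so (3.2) follows.

*Step 4: copulas.* Let $H,H'$ be distribution functions with $\|H-H'\|_\infty=\delta$, and suppose that the marginal jumps of $H$ are at most $j$. Then
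$$H_k\{H_k^\leftarrow(u_k)\}\in[u_k,u_k+j],\qquad H_k\{H_k'^{\leftarrow}(u_k)\}\in[u_k-\delta,u_k+\delta+j].$$
Since $|H(t)-H(t')|\le\sum_k|H_k(t_k)-H_k(t_k')|$, we get
$$\|C_H-C_{H'}\|_\infty\le(p+1)\delta+pj.$$
Apply this to the shifted $F_n$ and to $\widehat F_n$. Almost surely $j=1/n\lesssim\eta$, and a shift does not change $C_n$. This proves the second claim. The same inequality with $H=F$ gives the uniform root-$n$ consistency of $C_n$ used in Corollary 4.3. ∎

### A.4. Proof of Theorem 3.3

*Step 1: the noise level.* Let $\sigma^2=(\widetilde B-B)^\top\Sigma(\widetilde B-B)$. Given the first half of the sample, the remaining residuals are independent with law $G=F*N(0,\sigma^2)$.

The law of the centered design matrix is invariant under rotations of the space orthogonal to the constant vector. The ratio $\sigma^2/\mathrm{RSS}$ is unchanged when the centered error vector is rescaled. Its conditional law therefore does not depend on that vector, and we may compute it under normal errors. By standard Wishart theory it is the law of $\chi^2_q/(\chi^2_{m-q}\chi^2_{m-q-1})$, with independent factors. Also $\mathbb E\,\mathrm{RSS}\le mL$. Hence
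$$\sigma^2/\widehat\sigma^2=1+O_p(q^{-1/2}),\qquad \widehat\sigma^2=O_p(q/n),\qquad \widehat\sigma^2-\sigma^2=O_p(n^{-1/2}).\tag{A.6}$$

For $1/2\le s'\le\min(s,1)$, we have $|F(t+x)+F(t-x)-2F(t)|\lesssim|x|^{1+s'}$. If $q\le n^{1/3}$, this gives $\|G-F\|_\infty\lesssim\sigma^{3/2}=O_p(n^{-1/2})$, and the claim follows. Assume from now on that $q>n^{1/3}$.

*Step 2: bias.* Put $\theta=(\widehat\sigma^2-\sigma^2)\widehat\omega^2/2$. By (A.6), $\theta=O_p(q^{-1/2}\log n)=o_p(1)$, so we may assume $|\theta|\le1$. The function $k*G$ is the convolution of $F$ with a kernel whose Fourier transform at $\widehat\omega\xi$ equals
$$\psi(\xi)+\psi(\xi)(e^{\theta\xi^2}-1).$$
The first term gives a kernel with integral one and vanishing higher moments. It reproduces $F$ to within $O(\widehat\omega^{-s-1})$.

The second term gives an even kernel with integral zero, whose Schwartz seminorms before rescaling are $O(|\theta|)$. By the bound on second differences, it contributes $O(|\theta|\widehat\omega^{-\min(s+1,2)})$. Thus
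$$\|k*G-F\|_\infty\lesssim\widehat\omega^{-s-1}+|\widehat\sigma^2-\sigma^2|,$$
which has the required order by (A.6).

*Step 3: stochastic error.* Let $W=G_n-G$, so that $\|W\|_\infty=O_p(n^{-1/2})$. The density of $G$ is bounded by $L$. By (A.1) for intervals, with probability tending to one,
$$|W(t-x)-W(t)|\lesssim(|x|\log n/n)^{1/2}+\log n/n\quad\text{for all }t,x.$$
Write $k(x)=\widehat\omega k_0(\widehat\omega x)$. The Fourier transform of $k_0$ is $\psi(\xi)n^{\gamma\xi^2/2}$. Two integrations by parts give $|k_0(x)|\lesssim n^{\gamma/2}(\log n)^2/(1+x^2)$. Since $\int k=1$, we obtain
$$\|k*W-W\|_\infty=O_p\big(n^{\gamma-1/2}(q/n)^{1/4}\big).$$
If $q/n\le n^{-4\gamma}$, this is $O_p(n^{-1/2})$. Otherwise it is $O_p(\{q/(n\log n)\}^{(s+1)/2})$, because $\gamma+2\gamma(s+1)<1/2$. ∎

## B. Proofs for Section 4

### B.1. Proof of Proposition 4.1

Norms of functions in this section refer to the standard Gaussian measure on $\mathbb R^n$. Let $\mathcal H_d$ be the span of the Hermite polynomials of total degree $d$. For a subspace $\mathcal V$, let $f^{\mathcal V}$ be the conditional expectation of $f$ given the projection onto $\mathcal V^\perp$. This operation maps each $\mathcal H_d$ into itself.

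**Lemma B.1.** *If $f\in\mathcal H_d$ and $\mathcal V$ is a uniformly random subspace of dimension $q<n$, then*
$$\mathbb E\|f^{\mathcal V}\|^2\le\exp\{-(q/5)\min(d/n,1)\}\|f\|^2.$$

*Proof.* Assume $d\ge1$ and $\|f\|=1$. We use three standard facts:

- $\partial_i$ maps $\mathcal H_d$ into $\mathcal H_{d-1}$;
- $\sum_i\|\partial_if\|^2=d\|f\|^2$ on $\mathcal H_d$;
- the adjoint satisfies $\|\partial_i^*g\|^2=\|\partial_ig\|^2+\|g\|^2$.

For $g=\sum_i\partial_i^2f$, the Cauchy–Schwarz inequality gives
$$\|g\|^2=\sum_i\langle\partial_if,\partial_i^*g\rangle\le\sqrt d\,\sqrt{n+d}\,\|g\|.$$
Hence $\|g\|^2\le d(n+d)$.

First let $q=1$, with $\mathcal V$ spanned by a uniform unit vector $v$. Expand $f=\sum_jh_j(v^\top\cdot)f_j$, where the $h_j$ are the orthonormal Hermite polynomials and $f_j$ depends only on the projection onto $v^\perp$. Define a random integer $N$ by $\mathbb P(N=j\mid v)=\|f_j\|^2$. Then $\mathbb P(N=0)=\mathbb E\|f^{\mathcal V}\|^2$.

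Put $x=d/n$. The second and fourth moments of $v$ give
$$\mathbb EN=\mathbb E\|\partial_vf\|^2=x,\qquad \mathbb EN(N-1)=\mathbb E\|\partial_v^2f\|^2=\frac{2d(d-1)+\|g\|^2}{n(n+2)}\le x+3x^2.$$
Therefore
$$\mathbb P(N\ge1)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac x{2+3x}\ge\frac{\min(x,1)}5.$$

For general $q$, integrate out $q$ directions in turn, each uniform in the remaining subspace. The degree stays equal to $d$ and the dimension decreases. So each step multiplies the expected squared norm by at most $1-\min(d/n,1)/5$. ∎

Now let $\Lambda(\mathbf e)=\prod_i\{1+\tau_iu(e_i)\}$, with Hermite components $\Lambda_d$. The column space $\mathcal V$ of $\mathbb X$ is uniform, and $dP_u/dP_0=\Lambda^{\mathcal V}$. By orthogonality and the lemma,
$$\chi^2(P_u\,\|\,P_0)=\sum_{d\ge1}\mathbb E\|\Lambda_d^{\mathcal V}\|^2\le\sum_{d\ge1}(\rho^{2d}+e^{-q/5})\|\Lambda_d\|^2.$$
Applying $U_\rho$ in every coordinate multiplies $\Lambda_d$ by $\rho^d$. The product form of $\Lambda$ thus gives
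$$\sum_{d\ge0}\rho^{2d}\|\Lambda_d\|^2=(1+\|U_\rho u\|_\phi^2)^n,\qquad\|\Lambda\|^2=(1+\|u\|_\phi^2)^n.$$
Since $\Lambda_0=1$, the proposition follows. ∎

### B.2. Proof of Theorem 4.2

We use Le Cam's method. Suppose that two error distributions, each combined with a prior on $B$, give data laws within total variation distance $1/2$. The two error probabilities of any test then sum to at least $1/2$. So the minimax rate is at least half the distance between the two targets.

For the terms $n^{-1/2}$, take $B=0$ and compare $N(0,1)$ with $N(c/\sqrt n,1)$ for a small $c$. For the copula, compare bivariate normal laws with correlations $0$ and $c/\sqrt n$.

*Step 1: the alternative.* Fix a real even Schwartz function $\zeta$ with $\zeta(0)=1$ whose Fourier transform is supported in $\{1\le|\xi|\le2\}$. For a small constant $c_0>0$, put
$$\omega^2=20n\log n/q,\qquad u(x)=c_0\omega^{-\bar s}\zeta'(\omega x).$$
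Let $F^{(0)}=N(0,1)$, and let $F^{(1)}$ have density $\phi(1+u)$.

The function $u$ is odd, $|u|\le1/2$ and $\|\phi u\|_{C^{\bar s}}\lesssim c_0$. So $F^{(1)}$ has second moment one, and both distributions belong to $\mathcal F_s$ when $c_0$ is small. Since $\omega\to\infty$ uniformly in $q$,
$$F^{(1)}(0)-F^{(0)}(0)=c_0\omega^{-\bar s-1}\int_{-\infty}^0\zeta'(y)\phi(y/\omega)\,dy=c_0\omega^{-\bar s-1}\{\phi(0)+o(1)\}.\tag{B.1}$$

*Step 2: the residuals do not reveal it.* Because $\bar s\ge1/2$,
$$\|u\|_\phi^2\lesssim c_0^2\omega^{-2\bar s-1}\le c_0^2\omega^{-2}.$$
Thus $\|u\|_\phi^2\le q/(10n)$ for small $c_0$.

Next, $1-\rho^2\ge q/(10n)$, and $u$ contains only frequencies of modulus at least $\omega$. Fourier inversion gives
$$\|U_\rho u\|_\infty\lesssim c_0e^{-(1-\rho^2)\omega^2/2}\le c_0/n.$$
Proposition 4.1 now yields $\chi^2(P_u\,\|\,P_0)\le O(c_0^2/n)+e^{-q/10}\le0.95$ for small $c_0$. The total variation distance is at most $\sqrt{0.95}/2<0.49$.

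*Step 3: the full data do not reveal it.* Give $B$ the prior $N(0,M^2I_q)$. The data are equivalent to
$$\big(\mathbb X,\ \Pi\mathbf e,\ B+(\mathbb X^\top\mathbb X)^{-1}\mathbb X^\top\mathbf e\big).$$
Condition on $(\mathbb X,\mathbf e)$ and let $M\to\infty$. By dominated convergence, under either hypothesis the total variation distance between this triple and $(\mathbb X,\Pi\mathbf e,B)$ tends to zero. In the latter triple, $B$ is independent of the rest. For large $M$, the two data laws are therefore within $1/2$ of each other. With (B.1), this proves (i).

*Step 4: part (ii).* Take $\bar s=1/2$. For $r_n^{\rm all}$, append independent standard normal error coordinates with zero regression coefficients.

For the copula, compare the densities
$$\phi(e_1)\phi(e_2)\qquad\text{and}\qquad\phi(e_1)\phi(e_2)\{1+u(e_1)\operatorname{sgn}e_2\},$$
appending further coordinates in the same way. Both have standard normal margins, and by (B.1) their copulas differ by an amount $\asymp\omega^{-3/2}$ at $(1/2,1/2)$.

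Put the prior of Step 3 on the first column of $B$ and set the other columns to zero. The values $E_{i,2}$ have the same law under both hypotheses. Conditionally on them, Steps 2 and 3 apply with $\tau_i=\operatorname{sgn}E_{i,2}$.

*Step 5: part (iii).* Again take $\bar s=1/2$. The functional
$$\mathcal W(H)=-\int H(x)\,\omega\zeta''(\omega x)\,dx$$
is Lipschitz in the supremum norm, with constant $\int|\zeta''|$. Also $\mathcal W(F_n)=n^{-1}\sum_i\zeta'(\omega E_i)$. This average has mean zero under $F^{(0)}$ and mean $\delta\asymp\omega^{-3/2}$ under $F^{(1)}$. Under both, its variance is $\lesssim1/(n\omega)\lesssim\delta^2\log n/q$.

If $q\ge K\log n$ with $K$ large, it lies within $\delta/4$ of its mean with probability at least $19/20$. Suppose that (iii) failed for a sufficiently small $c$. Comparing $\mathcal W(\bar F)$ with $\delta/2$ would then give a test whose error probabilities sum to less than $2/5+1/10=1/2$. This contradicts Step 3. ∎

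### B.3. Proof of Proposition 4.4

(i) Work on $\mathcal E_n$. In (A.2), take $J=(-\infty,t]$ and a constant $\lambda$ with $K_0\lambda^{-2}<1/2$. By symmetry, there are nonexceptional values $x_-,x_+$ with $\Delta^\top x_-\le0\le\Delta^\top x_+$. The number $\widehat G(t)$ lies between $\widehat G(t+\Delta^\top x_-)$ and $\widehat G(t+\Delta^\top x_+)$. Both are within $2\lambda\varepsilon_n$ of $F(t)$.

(ii) Put $\delta^2=q/(n\log n)$ and $\mathcal L_\iota=\delta(\mathbb Z+\iota/2)$ for $\iota\in\{0,1\}$. Under hypothesis $\iota$, draw all errors and all coefficients independently from the law with mass $\phi(x)/Z_\iota$ at $x\in\mathcal L_\iota$, where $Z_\iota$ is the normalizing constant. The first error law has an atom of size $\asymp\delta$ at zero and the second has none there. So their supremum distance is $\gtrsim\delta$. Under both hypotheses the responses lie in $\delta\mathbb Z$.

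Group the observations by the nonzero coordinate of $X_i$, and let $\tau_i$ be the sign of that coordinate. By the Chernoff bound, with probability tending to one, every group has at most $6n/q$ members. Given such a design, the groups are independent, and the responses of a group of size $l$ have mass function
$$Z_\iota^{-l-1}\sum_{\beta\in\mathcal L_\iota}\phi(\beta)\prod_{i=1}^l\phi(y_i-\tau_i\beta).$$
As a function of $\beta$, the summand is a multiple of a normal density with variance $1/(l+1)\ge q/(7n)$. By Poisson summation, the sum equals $\delta^{-1}$ times the integral of the summand, up to a factor
$$1+O\big(e^{-2\pi^2/\{(l+1)\delta^2\}}\big)=1+O(n^{-2}),$$
uniformly in $y$ and $\iota$. Likewise $\delta Z_\iota=1+O(n^{-2})$.

The likelihood ratio of the two hypotheses is therefore $1+O(1/n)$ on such designs. Their total variation distance tends to zero, and Le Cam's method completes the proof. ∎

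## References

[1] Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 207:425–517.

[2] Bickel, P. J. and Freedman, D. A. (1983). Bootstrapping regression models with many parameters. In *A Festschrift for Erich L. Lehmann*, 28–48. Wadsworth.

[3] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375.

[4] Brown, D. J. and Wegkamp, M. H. (2002). Weighted minimum mean-square distance from independence estimation. *Econometrica*, 70:2035–2051.

[5] Carlen, E. A., Carvalho, M. C. and Loss, M. (2003). Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Math.*, 191:1–54.

[6] Chen, G. and Lockhart, R. A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. *Ann. Statist.*, 29:748–762.

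[7] Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. Preprint.

[8] El Karoui, N. and Purdom, E. (2016). Can we trust the bootstrap in high-dimension? arXiv:1608.00696.

[9] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19:1257–1272.

[10] Hyers, D. H. (1941). On the stability of the linear functional equation. *Proc. Natl. Acad. Sci. USA*, 27:222–224.

[11] Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.*, 11:649–660.

[12] Koul, H. L. (2002). *Weighted Empirical Processes in Dynamic Nonlinear Models*. Springer.

[13] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1:38–53.

[14] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30:307–358.

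[15] Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.*, 24:307–335.

[16] Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 37:267–302.

[17] Neumeyer, N. and Omelka, M. (2023). Generalized Hadamard differentiability of the copula mapping and its applications. arXiv:2303.16260.

[18] Omelka, M., Hudecová, Š. and Neumeyer, N. (2019). Maximum pseudo-likelihood estimation based on estimated residuals in copula semiparametric models. arXiv:1903.04221.

[19] Portnoy, S. (1986). Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. *Ann. Statist.*, 14:1152–1170.

[20] Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015(19):9594–9617.

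[21] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13:768–774.

[22] Zhao, Y., Gijbels, I. and Van Keilegom, I. (2020). Inference for semiparametric Gaussian copula model adjusted for linear regression using residual ranks. *Bernoulli*, 26:2815–2846.
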